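\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}

\title{The birthday problem and the iterated bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated bootstrap reduces the bias of a plug-in estimator by resampling the data repeatedly.
Sch\"afer proved that, for moment polynomials of order $m$ and samples of size $N$, it converges at a linear rate independent of $m$ precisely when $N$ is at least of order $m^2$.
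His proof computes the resampling operator on the partition lattice and then estimates a ratio of factorials.
We give a proof that needs neither step.
Resampling relabels the observations at random, and a moment product is unaffected unless two of its labels collide.
The bias bound follows by a two-line induction, and the threshold is that of the birthday problem.
The argument lowers the sufficient sample size from $8m^2$ to $2m^2$ and proves the converse for the bias itself.
It also gives short proofs of Sch\"afer's M\"obius formula, superalgebraic rates, and exact debiasing scheme.
\end{abstract}

\section{Introduction and overview}

\subsection{Background: The bias of the iterated bootstrap}

\paragraph{Correcting bias by resampling.}
Evaluating a nonlinear functional $F$ at the empirical distribution of $N$ observations from $P$ usually misses $F(P)$ on average.
The bootstrap estimates this error by repeating the experiment with the empirical distribution in the role of $P$, and then subtracts it.
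The corrected estimator can be corrected in turn \cite{HM}.

\paragraph{A fixed number of iterations.}
Under smoothness and moment conditions, $k$ corrections leave a bias of order $N^{-(k+1)}$ as $N\to\infty$ \cite{HM}.
More recent bounds treat binomial models \cite{JH}, normal models \cite{KZ}, posterior sampling \cite{CL}, and sketched regression \cite{LS}.
See \cite{CK} for an account of these methods and their alternatives.

\paragraph{The quadratic threshold.}
Sch\"afer \cite{S} obtained bounds for general $P$ that are explicit in $N$, $k$, and the order $m$ of a moment polynomial.
His main theorem \cite[Theorem 5.4, with Theorem 5.3 and Corollary 5.6]{S} is a dichotomy.
If $N\geq 8m^2$, each iteration at least halves the $1$-norm of the coefficients of the bias.
If $N/m^2\to0$, there is no uniform linear rate.
From it he deduces that the bias of sufficiently smooth functionals decays faster than any power of $N$, provided that $k$ grows suitably with $N$.
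We are not aware of a second proof of this theorem.

\subsection{This work: A short proof by relabeling the sample}

\paragraph{One expectation, computed twice.}
A product of moments is a single expectation involving several independent observations.
Resampling replaces observation $i$ by observation $\varphi(i)$, for a random map $\varphi$.
Conditioning once on the data and once on $\varphi$ shows that the resampling operator averages over these relabelings (Lemma~\ref{lem:relabel}).
This is the classical duality for the Wright--Fisher model; Section~\ref{sec:comparison} gives its sources.

\paragraph{Collisions.}
At most $m$ labels occur, and the expectation stays the same if $\varphi$ keeps them distinct.
We never need to know how it changes otherwise.
A collision has probability at most $\binom m2/N$, so each iteration multiplies the bias bound by at most $m^2/N$.
For the converse, we use a distribution at which every collision makes the expectation vanish.
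This proves the main theorem (Theorem~\ref{thm:main}).

\paragraph{Further consequences.}
Sections~\ref{sec:series} and~\ref{sec:steps} recover the applications in \cite{S}, with larger exponents in the superalgebraic rates.
The main theorem does not depend on these sections, and none of our proofs invokes a result of \cite{S}.

\section{The bootstrap and moment products}

\paragraph{Notation.}
Fix a sample size $N\geq1$.
Throughout, $P$ is a distribution on $\R^d$ whose moments are all finite, and $x_1,x_2,\dots$ is an infinite i.i.d.\ sample from $P$.
We write $x_{i,c}$ for coordinate $c$ of $x_i$, and $\widehat P$ for the empirical distribution of $x_1,\dots,x_N$.
The set of partitions of $\{1,\dots,m\}$ is $\Pi(m)$, and $\#\pi$ is the number of blocks of $\pi$.
The $1$-norm of a matrix is its largest absolute column sum.

\paragraph{The iteration.}
The resampling operator is $(\cS F)(P)=\E F(\widehat P)$.
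The $k$-times iterated bootstrap estimates $F(P)$ by $G_k(\widehat P)$, where $G_0=F$ and $G_{k+1}=G_k+(F-\cS G_k)$.
Each step multiplies the residual $F-\cS G_k$ by $\Id-\cS$.
The bias is therefore, up to sign,
\begin{equation}\label{eq:bias}
  b_k(F,P):=F(P)-\E G_k(\widehat P)=\big[(\Id-\cS)^{k+1}F\big](P).
\end{equation}

\paragraph{Kernels and words.}
A \emph{kernel} of order $m$ is a Borel function $h:(\R^d)^m\to\R$ of at most polynomial growth.
Given $h$ and a \emph{word} $\bi=(i_1,\dots,i_m)$ of positive integers, set
\begin{equation}\label{eq:mu}
  \mu_{\bi}(P):=\E h(x_{i_1},\dots,x_{i_m}).
\end{equation}
Since the sample is i.i.d., an injective relabeling of the letters does not change $\mu_\bi$.
Thus $\mu_\bi$ depends only on the \emph{pattern} of $\bi$, the partition $\pi\in\Pi(m)$ that groups positions carrying the same letter.
We also denote it by $\mu_\pi$, and put $\|\mu(P)\|_\infty=\max_\pi|\mu_\pi(P)|$.

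\paragraph{Moment products.}
Choose coordinates $c_1,\dots,c_m$, with repetitions allowed, and let $h(z_1,\dots,z_m)=z_{1,c_1}\cdots z_{m,c_m}$.
By independence,
\begin{equation}\label{eq:product}
  \mu_\pi(P)=\prod_{B\in\pi}\E\prod_{j\in B}x_{1,c_j}.
\end{equation}
These are the \emph{moment products} of order $m$.
A \emph{moment polynomial} is a finite linear combination of moment products, and its order is the largest order that occurs.
The basic setting of \cite{S} is $d=m$ and $c_j=j$.

\section{Resampling as relabeling}

\paragraph{A random map.}
Let $\varphi(1),\varphi(2),\dots$ be uniform on $\{1,\dots,N\}$, independent of each other and of the sample.
Write $\varphi\bi=(\varphi(i_1),\dots,\varphi(i_m))$.

\begin{lemma}\label{lem:relabel}
For every kernel and every word, $\cS\mu_\bi=\E_\varphi\,\mu_{\varphi\bi}$.
\end{lemma}

\begin{proof}
Consider $h(x_{\varphi(i_1)},\dots,x_{\varphi(i_m)})$.
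Given the sample, $x_{\varphi(1)},x_{\varphi(2)},\dots$ are i.i.d.\ with law $\widehat P$, so its conditional expectation is $\mu_\bi(\widehat P)$.
Given $\varphi$, its conditional expectation is $\mu_{\varphi\bi}(P)$.
The two have the same mean.
\end{proof}

\paragraph{The birthday problem.}
Say that $\varphi$ has a \emph{collision} on $\bi$ if it sends two different letters of $\bi$ to the same value.
If $\bi$ has $r$ different letters, the probabilities of no collision and of a collision are
\[
  \lambda_r:=\prod_{j=0}^{r-1}\Big(1-\frac jN\Big)
  \qquad\text{and}\qquad q_r:=1-\lambda_r .
\]
Thus $\lambda_r=N!/((N-r)!\,N^r)$ for $r\leq N$, and $\lambda_r=0$ for $r>N$.
The sequence $q_r$ is nondecreasing.

\begin{lemma}\label{lem:birthday}
We have $2q_m\leq m(m-1)/N$ and $\lambda_m\leq e^{-m(m-1)/(2N)}$.
If $m\leq N$, then also $\lambda_m\geq e^{-m(m-1)/N}$.
\end{lemma}

\begin{proof}
Each of the $\binom m2$ pairs of letters collides with probability $1/N$, which gives the first bound.
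The second is trivial for $m>N$, and otherwise follows from $1-t\leq e^{-t}$.
For the third, the telescoping product $\frac{N}{N-l}=\prod_{j=1}^l\big(1+\frac1{N-j}\big)$ and the inequality $\frac{m-j}{N-j}\leq\frac mN$ give
\[
  \frac1{\lambda_m}=\prod_{j=1}^{m-1}\Big(1+\frac1{N-j}\Big)^{m-j}
  \leq\prod_{j=1}^{m-1}e^{(m-j)/(N-j)}\leq e^{m(m-1)/N}.\qedhere
\]
\end{proof}

\paragraph{The matrix of the resampling operator.}
For a word $\bi$ of pattern $\sigma$, let $S_{\pi\sigma}$ be the probability that $\varphi\bi$ has pattern $\pi$.
Lemma~\ref{lem:relabel} then reads $\cS\mu_\sigma=\sum_\pi S_{\pi\sigma}\mu_\pi$, so $\cS$ acts on coefficient vectors by the matrix $\bS=(S_{\pi\sigma})$.

The bias bounds below do not use this matrix, but its entries can be read off.
Write $\pi\geq\sigma$ if $\pi$ arises by merging blocks of $\sigma$.
Among the $N^{\#\sigma}$ equally likely relabelings, those producing such a $\pi$ correspond to choices of distinct values for its blocks.
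Hence
\begin{equation}\label{eq:matrix}
  S_{\pi\sigma}=N(N-1)\cdots(N-\#\pi+1)\cdot\mathbf 1\{\pi\geq\sigma\}\cdot N^{-\#\sigma}.
\end{equation}
This is \cite[Theorem 4.4]{S}.
The middle factor is the zeta matrix of the partition lattice, so for $N\geq m$, inverting $\bS$ is M\"obius inversion between two diagonal scalings.

\section{Consequences for bias correction}

\subsection{The regime of linear convergence}

\begin{theorem}\label{thm:main}
Let $m,N\geq1$.
\begin{enumerate}
\item[\rm(a)] For every kernel of order $m$, every $F=\sum_\pi f_\pi\mu_\pi$, every $P$, and every $k\geq0$,
\[
  |b_k(F,P)|\leq(2q_m)^{k+1}\,\|f\|_1\,\|\mu(P)\|_\infty .
\]
\item[\rm(b)] There are a moment product $F$ of order $m$ and a distribution $P$, with $\|f\|_1=\|\mu(P)\|_\infty=1$, such that $b_k(F,P)=q_m^{k+1}$ for every $k\geq0$.
\item[\rm(c)] The matrix $\bI-\bS$ has $1$-norm $2q_m$ and spectral radius $q_m$.
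\item[\rm(d)] If $\alpha>0$ and $N\geq\max(\alpha m^2,m)$, then
\[
  \frac{N!}{(N-m)!\,N^m}\geq e^{-1/\alpha}
  \qquad\text{and}\qquad 2q_m\leq\frac1\alpha .
\]
In particular, for $N\geq2m^2$ the bootstrap converges linearly with factor $\|\bI-\bS\|_1\leq1/2$.
If instead $N/m^2\to0$, then $q_m\to1$, and no linear rate holds uniformly in $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $B_k=\max_\bi\big|[(\Id-\cS)^k\mu_\bi](P)\big|$, so that $B_0=\|\mu(P)\|_\infty$.
By Lemma~\ref{lem:relabel},
\[
  (\Id-\cS)\mu_\bi=\E_\varphi\,[\mu_\bi-\mu_{\varphi\bi}].
\]
The bracket in this finite average is the zero functional unless there is a collision, which has probability at most $q_m$.
Applying $(\Id-\cS)^k$ and evaluating at $P$ gives $B_{k+1}\leq2q_mB_k$.
By \eqref{eq:bias}, $|b_k(F,P)|\leq\|f\|_1B_{k+1}$.

(b) Take $d=m$, $c_j=j$, and $F=\mu_{(1,\dots,m)}$, the product of the coordinate means.
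Let $P$ be uniform on $m\mathbf e_1,\dots,m\mathbf e_m$, where the $\mathbf e_j$ are the standard basis vectors.
Each coordinate has mean one, and the product of two different coordinates is zero.
By \eqref{eq:product}, $\mu_\bi(P)$ is $1$ if the letters of $\bi$ are distinct and $0$ otherwise.
By Lemma~\ref{lem:relabel}, $(\cS^jF)(P)$ is then the probability that $m$ letters remain distinct through $j$ independent relabelings, namely $\lambda_m^j$.
The binomial theorem gives $b_k(F,P)=(1-\lambda_m)^{k+1}$.

(c) Column $\sigma$ of $\bS$ is a probability vector with diagonal entry $\lambda_{\#\sigma}$, so column $\sigma$ of $\bI-\bS$ has $1$-norm $2q_{\#\sigma}$.
Collisions reduce the number of blocks, so $\bI-\bS$ is triangular, with eigenvalues $q_{\#\sigma}$.
Both quantities are largest for $\#\sigma=m$.

(d) The two inequalities follow from Lemma~\ref{lem:birthday}.
If $N/m^2\to0$, then $m(m-1)/N\to\infty$, and the same lemma gives $q_m\to1$.
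By (b), any valid linear rate is at least $q_m$.
\end{proof}

\paragraph{Arbitrary moment polynomials.}
If a moment polynomial of order $m$ mixes different coordinates or orders, apply (a) to each of its terms.
Since $q_r\leq q_m$ for $r\leq m$, the bound persists, with $\|\mu(P)\|_\infty$ taken over all moment products of the orders that occur.
The matrix used for such polynomials in \cite{S} is block diagonal, with blocks \eqref{eq:matrix} of these orders.
Hence (c) and (d) persist too.

\paragraph{Relation to the original statement.}
This proves \cite[Theorems 5.3 and 5.4, Corollary 5.6]{S}.
There the factorial ratio is bounded below by $e^{-1/4}e^{-1/\alpha}$ for $N\geq\max(\alpha m^2,m+1)$, and by $e^{-1/4}$ for $\alpha=8$.
Both bounds follow from (d).
We have corrected two misprints.
The display in \cite[Theorem 5.3]{S} omits the exponent $k+1$ and the factor $\|f\|_1$.
Also, the limit of $\|\bI-\bS\|_1$ as $N/m^2\to0$ is printed as $1$.
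By (c), and in agreement with \cite[Lemma 5.2]{S}, the norm tends to $2$ and the spectral radius tends to $1$.

\subsection{Power series}\label{sec:series}

\paragraph{Summing over orders.}
Let $F=\sum_{m\geq0}F_m$, where $F_0$ is constant and $F_m$ is a finite linear combination of functionals \eqref{eq:mu} of order $m$.
Theorem~\ref{thm:main}(a) supplies numbers $a_m\geq0$ with $|b_k(F_m,P)|\leq(2q_m)^{k+1}a_m$ for all $k$.
For moment polynomials we may take the weights of \cite{S}: the absolute coefficient sum of $F_m$ times the largest absolute moment product of order $m$ at $P$.

We assume that the series can be averaged term by term, that is, $(\cS^jF)(P)=\sum_m(\cS^jF_m)(P)$ for all $j$.
This is used implicitly in \cite{S}, and we verify it in both examples below.
It gives
\begin{equation}\label{eq:sum}
  |b_k(F,P)|\leq\sum_{m\geq0}a_m\min\Big(2,\frac{m^2}N\Big)^{k+1}.
\end{equation}

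\begin{theorem}\label{thm:series}
In this setting, let $\gamma_M=\sum_{m\geq M}a_m$ and suppose that $\gamma_0<\infty$.
\begin{enumerate}
\item[\rm(a)] If $1\leq M\leq1+\sqrt{N/2}$, $\gamma_M>0$, and $k=\lfloor\frac12\log_2(\gamma_0/\gamma_M)\rfloor$, then
\[
  |b_k(F,P)|\leq3\sqrt{\gamma_0\gamma_M}.
\]
\item[\rm(b)] If $\rho>1$ and $k+1=\lfloor\frac12\sqrt N\log\rho\rfloor\geq1$, then
\[
  |b_k(F,P)|\leq e^2\rho^{-\sqrt N}\sum_{m\geq0}a_m\rho^m.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $m^2/N\leq1/2$ for $m<M$, so \eqref{eq:sum} is at most $2^{-(k+1)}\gamma_0+2^{k+1}\gamma_M$.
Now use $\sqrt{\gamma_0/\gamma_M}\leq2^{k+1}\leq2\sqrt{\gamma_0/\gamma_M}$.

(b) The inequality $t\leq e^{t-1}$ at $t=m/\sqrt N$ gives
\[
  (m^2/N)^{k+1}\leq e^{-2(k+1)}e^{2(k+1)m/\sqrt N}\leq e^2\rho^{-\sqrt N}\rho^m .
\]
Insert this into \eqref{eq:sum}.
\end{proof}

Part (a) with $M=\lceil\sqrt{N/8}\rceil$ is \cite[Theorem 5.7]{S}, with constant $3$ in place of $4$.

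\paragraph{Band-limited functions and matrix inverses.}
Part (b) handles the two examples of \cite{S}.

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[\rm(a)] Let $F(P)=\Phi(\E x_1)$, where $|\partial^\nu\Phi|\leq Ce^{\eta|\nu|}$ on $\R^d$ for every multiindex $\nu$.
Suppose that $\E|x_{1,c}|^m\leq\theta^mm^{m/2}$ for all $c$ and all $m\geq1$, where $\theta>0$, and put $\tau=d\theta e^\eta$.
If $k+1=\lfloor\frac14\sqrt N\log(\sqrt N/(2e\tau^2))\rfloor\geq1$, then
\[
  |b_k(F,P)|\leq11\,C\Big(\frac{15\tau^2}{\sqrt N}\Big)^{\sqrt N/2}.
\]
\item[\rm(b)] Let $P$ be the law of an $n\times n$ matrix $A$ of operator norm at most $s\in(0,1)$, and let $F(P)=\tr[(\bI+\E A)^{-1}]$.
If $1<\rho<1/s$ and $k+1=\lfloor\frac12\sqrt N\log\rho\rfloor\geq1$, then
\[
  |b_k(F,P)|\leq\frac{e^2n}{1-s\rho}\,\rho^{-\sqrt N}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases we take $F_m=\mu_{(1,\dots,m)}$ for a kernel $h_m$, and find summable $a_m$ with $\E|h_m(x_{i_1},\dots,x_{i_m})|\leq a_m$ for all words.
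Lemma~\ref{lem:relabel} for the kernel $|h_m|$ then gives $(\cS^j|F_m|)(P)\leq a_m$.
Termwise averaging is thus justified by Fubini's theorem.

(a) The derivative bounds make the Taylor series converge to $\Phi$ everywhere, so we can take $h_m(z_1,\dots,z_m)=D^m\Phi(0)[z_1,\dots,z_m]/m!$.
This is a sum of $d^m$ monomials, with coefficients at most $Ce^{\eta m}/m!$ in absolute value.
H\"older's inequality and $m^m\leq e^mm!$ give
\[
  \E|h_m(x_{i_1},\dots,x_{i_m})|\leq\frac{C\tau^mm^{m/2}}{m!}\leq\frac{C(e\tau^2)^{m/2}}{\sqrt{m!}}=:a_m .
\]
For $\rho^2=\sqrt N/(2e\tau^2)$, the Cauchy--Schwarz inequality yields
\[
  \sum_ma_m\rho^m=C\sum_m2^{-m/2}\Big(\frac{N^{m/2}}{m!}\Big)^{1/2}\leq\sqrt2\,Ce^{\sqrt N/2}.
\]
Apply Theorem~\ref{thm:series}(b), and note that $\sqrt2e^2<11$ and $2e^2<15$.

(b) The Neumann series gives $h_m(A_1,\dots,A_m)=(-1)^m\tr(A_1\cdots A_m)$, for which $a_m=ns^m$ is admissible.
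Apply Theorem~\ref{thm:series}(b) again.
\end{proof}

The corresponding bounds in \cite[Corollaries 5.8 and 5.9]{S} have exponent $\sqrt{N/32}$.
They are stated without the dependence on $C$, $\eta$, and $n$, which we have made explicit.

\subsection{Variable step sizes}\label{sec:steps}

The fact that a collision removes a letter also accounts for the behavior below the threshold, treated in \cite[Theorems 5.5 and 5.10]{S}.

\begin{theorem}
Let $F$ be a moment polynomial of order at most $m$, where $1\leq m\leq N$.
Then, for fixed $F$, $P$, and $N$, we have $b_k(F,P)=O(q_m^{k+1})\to0$ as $k\to\infty$.
Moreover, the $m-1$ steps
\[
  H_1=F,\qquad H_r=H_{r-1}+\lambda_r^{-1}(F-\cS H_{r-1})\quad(2\leq r\leq m)
\]
produce an unbiased estimator $H_m(\widehat P)$ of $F(P)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:relabel}, $\cS-\lambda_r\Id$ maps the span of the $\mu_\bi$ with at most $r$ different letters into the span of those with at most $r-1$.
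The factor with $r=1$ also annihilates constants.
Hence $\prod_{r=1}^m(\cS-\lambda_r\Id)F=0$.
The roots $1=\lambda_1>\dots>\lambda_m>0$ are distinct, so $F$ is a sum of eigenfunctions of $\cS$ with these eigenvalues.
The first claim now follows from \eqref{eq:bias}.
For the second, step $r$ multiplies the residual by $\Id-\lambda_r^{-1}\cS$, so
\[
  F-\cS H_m=\prod_{r=1}^m(\Id-\lambda_r^{-1}\cS)F=0.\qedhere
\]
\end{proof}

\section{Comparison and conclusion}\label{sec:comparison}

\paragraph{Comparison to Sch\"afer's proof.}
The threshold, the splitting in Theorem~\ref{thm:series}(a), and the step sizes $\lambda_r^{-1}$ are due to \cite{S}.
So is the column computation in Theorem~\ref{thm:main}(c).
The representation \eqref{eq:mu} of a moment product also appears there, as a lemma on unbiased estimation.

The simplification comes from using this representation at $\widehat P$ as well as at $P$.
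A single conditioning argument then replaces the decomposition of index sets, the symmetric statistics, and the expansion of the plug-in estimator \cite[Lemmas 4.1--4.3, Theorem 4.4]{S}.
The bias bound needs no matrix entries or column sums.
Finally, the factorial ratio enters as a probability, so the threshold follows from a union bound and $1-t\leq e^{-t}$.
These take the place of Robbins' form of Stirling's formula and the logarithmic estimates that follow it in \cite{S}.
The third bound of Lemma~\ref{lem:birthday} is included only to recover the original inequality for every $\alpha$.

\paragraph{Comparison to population genetics.}
Repeated resampling is the neutral Wright--Fisher model, with $\varphi$ assigning parents to children.
In that language, $\bS$ describes one generation of the ancestral process \cite{Kingman}, and Lemma~\ref{lem:relabel} is the duality between the forward and ancestral processes \cite{Mohle}.
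Dualities that identify the arguments of a kernel go back to Dawson and Hochberg \cite{DH}, and the eigenvalues $\lambda_r$ to Feller \cite{Feller}.
The example in Theorem~\ref{thm:main}(b) is a product of type frequencies, a familiar eigenfunction whose case $m=2$ describes the decay of heterozygosity.
We claim only the use of these ideas to prove the bootstrap theorem.

\paragraph{Comparison to sampling without replacement.}
Freedman \cite{Freedman} and Diaconis and Freedman \cite{DF} compare sampling with and without replacement through the collision probability, using the first two bounds of Lemma~\ref{lem:birthday}.
The case $k=0$ of Theorem~\ref{thm:main}(a) is essentially their argument.
It can be iterated here because a relabeled word is again a word.
Darroch, Jirina, and Speed \cite{DJS} construct higher-order approximations to sampling without replacement whose errors also have order $(m^2/N)^{k+1}$.
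Compositions of independent random maps, acting on parameters rather than labels, are used to analyze the parametric bootstrap in \cite{KZ}.

\paragraph{Conclusion and outlook.}
On moment polynomials of order $m$, the normalized worst-case bias after $k$ iterations lies between $q_m^{k+1}$ and $(2q_m)^{k+1}$, where $q_m$ is the probability that two of $m$ people share one of $N$ birthdays.
Like \cite{S}, this work concerns bias alone.
Whether relabeling also gives useful bounds on the variance of the corrected estimators is a question we leave open.

\end{document}
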